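# Sharp Degree Thresholds for the Approximability of Newman's Modularity Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity clustering partitions the nodes of a network into communities that contain more edges than their degrees predict. DasGupta and Desai gave logarithmic approximations for it under bounds on the degrees (about $n^{1/5}$ for irregular graphs), and asked whether such bounds can be removed.

We answer this question for simple unweighted graphs. The approximability changes abruptly at two values of the maximum degree $\Delta$, namely $2n/3$ and $\log^2 n$. For $\Delta\le(2/3-\varepsilon)n$ we give an approximation that is logarithmic in the *average* degree, whereas for $\Delta\le(2/3+\varepsilon)n$ it is NP-hard to achieve any sublinear ratio. For $\Delta=O(\log^2 n)$ we give a $3.8$-approximation, whereas for $\Delta\le\log^{2+\varepsilon}n$ no constant ratio is possible under the randomized Exponential Time Hypothesis. Under the same hypothesis, the optimal ratio is $\Theta(\log\Delta)$ from slightly super-polylogarithmic degrees up to $(2/3-\varepsilon)n$.

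## 1 Introduction

Biological and social networks are often analyzed by dividing their nodes into communities. The most widely used objective for this task is the *modularity* of Newman and Girvan [27]. It compares the number of edges inside each community with the number expected in a random graph having the same degrees.

The objective is a difference of two terms that may nearly cancel, and this makes multiplicative guarantees hard to obtain. DasGupta and Desai [12] obtained such guarantees by restricting the degrees of the input graph. They asked whether the restriction is needed, and observed that lifting it would require an efficient characterization of the graphs whose modularity is close to zero. In this paper we determine how far it can be lifted.

### 1.1 The Basic Setup

*Throughout the paper, graphs are simple and unweighted and have no isolated nodes.* Isolated nodes do not affect modularity, and allowing them would let any degree bound be met by padding.

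Let $G=(V,E)$ have $n$ nodes, $m$ edges, adjacency matrix $A=[a_{uv}]$, degree vector $\mathbf d=(d_v)$, maximum degree at most $\Delta$, and average degree $\bar d=2m/n$. For $S\subseteq V$, let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, let $e(S)$ be the number of edges inside $S$, and let $d_S(u)$ be the number of neighbors of $u$ in $S$. We write $N(v)$ for the neighborhood of $v$, $\mathbf 1_S$ for an indicator vector, and $\mathbf e_v$ for a standard basis vector.

Put $b_{uv}=a_{uv}-d_ud_v/2m$. The modularity of a partition $\mathcal S$ of $V$ is
$$\mathsf M(\mathcal S)=\frac1{2m}\sum_{S\in\mathcal S}\ \sum_{u,v\in S}b_{uv}.$$
Let $\mathsf{OPT}$ be its maximum, and $\mathsf{OPT}_r$ its maximum over partitions into at most $r$ clusters.

A $\rho$-approximation returns a partition of expected modularity at least $\mathsf{OPT}/\rho$. Our algorithms are randomized. Semidefinite programs (SDPs), eigenvectors and Gaussian samples are computed to exponentially small error, which we suppress. By *ETH* we mean the randomized Exponential Time Hypothesis: no bounded-error algorithm decides 3SAT formulas of size $N$ in time $2^{o(N)}$ [20].

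### 1.2 Brief History of the Problem

Brandes *et al.* [9] proved that computing $\mathsf{OPT}$ is NP-hard. DasGupta and Desai [12] proved APX-hardness. They also gave an $O(\log\Delta)$-approximation for regular graphs with $\Delta<n/(2\ln n)$, and for general (even weighted) graphs with $\Delta<n^{1/5}/(16\ln n)$. Constant ratios are known for certain scale-free networks [15] and for graphs of bounded treewidth [24].

Dinh, Li and Thai [14] ruled out every finite ratio when weights or parallel edges are allowed. Later work therefore concentrated on additive error, which was reduced to $0.42084$ in [21] and to $0.3790$ in [17]. These guarantees say nothing when $\mathsf{OPT}$ is small. Graphs of zero or near-zero modularity were studied in [8, 23], and lower bounds on the modularity of sparse graphs in [1].

### 1.3 Informal Summary of Our Results

The following table collects the results. Here $\varepsilon>0$ is any fixed constant and $C$ is an absolute constant.

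| Bound $\Delta$ on the degrees | Best polynomial-time ratio | Hardness assumption |
|---|---|---|
| $O(\log^2n)$ | less than $3.8$ | |
| $\log^{2+\varepsilon}n$ | unbounded, at most $O(\log\Delta)$ | ETH |
| from $(\log n)^{C\log\log\log n}$ to $(2/3-\varepsilon)n$ | $\Theta(\log\Delta)$ | ETH |
| $(2/3+\varepsilon)n$ | $\Omega(n)$ | NP-hardness |
| no bound | no finite ratio | NP-hardness |

**Hardness Results.** Theorem 3.1 gives the last two rows. In particular, deciding whether a simple graph has positive modularity is NP-complete. Theorem 4.1 gives the two lower bounds under ETH.

**Approximation Algorithms.** Theorem 3.3 gives an $O(\log(1+\bar d))$-approximation for every graph with $\Delta\le(2/3-\varepsilon)n$. Its proof supplies a characterization of the kind asked for in [12]: in this range, a graph with $\mathsf{OPT}<1/(4m)$ becomes complete bipartite after deleting $O(1)$ nodes. Theorem 4.6 achieves ratio $1+8\pi/9+\varepsilon$ in time $2^{O(\sqrt\Delta)}n^{O(1)}$. By Theorem 4.1, no smaller power of $\Delta$ in the exponent allows any constant ratio.

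### 1.4 Comments on Our Results

**Where the two thresholds come from.** In suitable units, splitting the nodes at random loses at most $\Delta$, while a low-degree node that follows a neighbor gains $2$. In the critical graphs about $n-\Delta$ nodes have low degree, and $2(n-\Delta)>\Delta$ exactly when $\Delta<2n/3$.

For the other threshold, a sparse graph has modularity $\Omega(1/\sqrt\Delta)$. Above this level it can hide an arbitrary quadratic program on about $\sqrt\Delta$ variables. Exhaustive search over that many variables is polynomial exactly when $\Delta=O(\log^2n)$.

**Relationships to previous techniques.** Encoding Max-Cut in a nearly complete graph is an idea from [14], where parallel edges are used. Triples spanning exactly one edge are used in [8] to produce a positive eigenvalue of $[b_{uv}]$.

Section 4.1 penalizes non-linear tables as in Arora *et al.* [3], and lowers degrees by copying and sampling as in Trevisan [30]. Minzer and Zheng [25] proved $(\log n)^{1-o(1)}$-hardness for quadratic programs. Their reduction has quasi-polynomial size, and locating the exponent $2$ requires almost linear size.

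Section 4.2 uses the low global correlation principle of [5, 28]; see also [19]. The constant $9/(8\pi)$ appears in kernel clustering [22].

**What remains open.** Between $\log^{2+\varepsilon}n$ and $(\log n)^{C\log\log\log n}$, our lower bound is only a fixed power of $\log\Delta$. We do not know whether the constant $1+8\pi/9$ is optimal.

## 2 Basic Results on Rounding

For $y\in\mathbb R^V$ let
$$Q(y)=\sum_{u,v}b_{uv}y_uy_v=y^{\mathrm T}Ay-\frac{(\mathbf d\cdot y)^2}{2m},\qquad q=\max_{x\in\{-1,1\}^V}Q(x).$$
Adding a constant vector to $y$ does not change $Q(y)$, so $q=4\max_SQ(\mathbf 1_S)$. The 2-clustering given by a sign vector $x$ has modularity $Q(x)/4m$. By [12, Lemma 2.1], $\mathsf{OPT}_r\ge(1-1/r)\mathsf{OPT}$, and hence
$$\frac q{4m}\le\mathsf{OPT}\le\frac q{2m}.\tag{1}$$
For $y\in[-1,1]^V$, call a node $v$ *fractional* if $|y_v|<1$.

**Lemma 2.1.**

**(a)** *Round $y\in[-1,1]^V$ to independent signs $x_v$ with means $y_v$. Then $Q(y)-\mathbb EQ(x)\le\sum_{v\text{ fractional}}d_v^2/2m$, which is at most the largest degree of a fractional node.*

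**(b)** *If $\xi$ is a random variable of mean zero, then $\mathbb EQ(y+\xi z)=Q(y)+\mathbb EQ(\xi z)$.*

**(c)** *Let $R\not\ni v$ be a nonempty set of non-neighbors of $v$, and put $z(v,R)=\mathbf e_v-\frac{d_v}{\mathrm{vol}(R)}\mathbf 1_R$. Then $\mathbf d\cdot z(v,R)=0$ and $Q(z(v,R))\ge0$.*

*Proof.* In (a), only the diagonal terms change in expectation, and $b_{vv}=-d_v^2/2m$. Part (b) follows by expanding. In (c), the value is $2e(R)d_v^2/\mathrm{vol}(R)^2$. ∎

**Lemma 2.2.** *Let $w_v$ $(v\in V)$ be unit vectors with nonnegative entries, and let $x_v=\mathrm{sign}\langle g,w_v\rangle$ for a standard Gaussian vector $g$. Then*
$$\mathbb EQ(x)\ge\frac2\pi\sum_{u,v}a_{uv}\langle w_u,w_v\rangle-\frac1{2m}\Big|\sum_vd_vw_v\Big|^2 .$$

*Proof.* We have $\mathbb Ex_ux_v=\frac2\pi\arcsin\langle w_u,w_v\rangle$, and $\frac2\pi\rho\le\frac2\pi\arcsin\rho\le\rho$ on $[0,1]$. ∎

The next lemma is the first step of the Charikar–Wirth algorithm [11]. Negative diagonal entries do not affect this step.

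**Lemma 2.3.** *Given $0<q_0\le q$, one can sample in polynomial time $y\in[-1,1]^V$ with $\mathbb EQ(y)\ge q/\big(16\ln(32m/q_0)\big)$.*

*Proof.* Solve an SDP to find unit vectors with $\sum b_{uv}\langle w_u,w_v\rangle\ge q$. Let $T^2=8\ln(32m/q_0)$ and $t_v=\langle g,w_v\rangle/T$, and let $y_v$ be $t_v$ truncated to $[-1,1]$.

By Cauchy–Schwarz and the Gaussian tail bound, $\mathbb E(t_v-y_v)^2\le\sqrt6\,T^{-2}e^{-T^2/4}$. Hence $|\mathbb Et_ut_v-\mathbb Ey_uy_v|\le4T^{-2}e^{-T^2/8}$ for all $u,v$. Since $\sum|b_{uv}|\le4m$, we get $\mathbb EQ(y)\ge(q-q_0/2)/T^2$. ∎

## 3 Results for Dense Graphs: The Threshold at $2n/3$

### 3.1 Linear Inapproximability

**Theorem 3.1.**

**(a)** *For every $\varepsilon>0$ there is $c>0$ such that it is NP-hard to approximate $\mathsf{OPT}$ within a factor of $cn$ on connected graphs with $\Delta\le(2/3+\varepsilon)n$.*

**(b)** *Deciding whether $\mathsf{OPT}>0$ is NP-complete, even for graphs of minimum degree at least $n-7$.*

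*Proof.* We use the following result of [6]. There are constants $1/2\le c_2<c_1\le1$ such that it is NP-hard to tell whether a graph $F_0$ with $\ell$ edges and maximum degree $3$ has a cut with at least $c_1\ell$ edges (a *yes* instance), or has no cut with more than $c_2\ell$ edges (a *no* instance). Any parallel edges can be removed by subdividing every edge twice. Put $\Gamma=(c_1-c_2)\ell$, which we may assume is large.

For a graph $F$, a node set $S$ and $\tau>0$, define
$$\varphi_\tau(S)=e_F(S,\bar S)-\tau\,e_F(S)-e_F(\bar S)/\tau ,$$
where $e_F(S,\bar S)$ counts the edges of $F$ leaving $S$. The parameter $\tau$ will measure the imbalance of a clustering. We first make the gap uniform in $\tau$.

**Lemma 3.2.** *One can construct a graph $F$ of maximum degree $6$ with an even number of nodes, and an even integer $T$ with $|V(F)|\le T=O(\ell)$, such that:*

- *for a yes instance, some $S$ contains exactly half of the nodes of each degree and has $2\varphi_1(S)\ge T+2\Gamma$;*
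- *for a no instance, $2\varphi_\tau(S)\le T-2\Gamma$ for all $S$ and $\tau$.*

*Proof.* A *gadget* is $K_{5,5}$ with one extra edge inside each side. Let $F$ consist of two copies of $F_0$ and $M=\lceil\ell^2/\Gamma\rceil$ gadgets.

For a yes instance, take opposite sides of a maximum cut in the two copies, and one side of each gadget. This gives $\varphi_1\ge23M+2(2c_1-1)\ell$.

For a no instance, assume $\tau\ge1$ by symmetry and put $\theta=1-1/\tau$. A gadget split into its two sides contributes $25-\tau-1/\tau\le23-\theta^2$. Any other split cuts at most $22\le23-\theta^2$ of its edges. The copies of $F_0$ contribute at most $2(2c_2-1)\ell+2\theta\ell$. Since $2\theta\ell-M\theta^2\le\ell^2/M\le\Gamma$, we get
$$\varphi_\tau\le23M+2(2c_2-1)\ell+\Gamma .$$

The two bounds on $2\varphi$ differ by $6\Gamma$. Let $T$ be an even integer nearest to their midpoint. Then $T\ge46M\ge10M+4\ell\ge|V(F)|$. ∎

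**(a)** Fix an integer $D\ge1$ with $\frac{2D+2}{3D+2}\le\frac23+\varepsilon$. The graph $G$ has three kinds of nodes.

- A set $K\supseteq V(F)$ of $(2D+1)T$ nodes. Two of them are adjacent unless they are adjacent in $F$.
- An independent set $I$ of $T$ nodes, each adjacent to all of $K$.
- For each node of $I$, a group of $D$ *pendant* nodes adjacent only to it. We write $h(v)$ for the neighbor of a pendant node $v$.

Thus $G$ is connected, $n=(3D+2)T$, and all degrees are at most $(2D+2)T$ once $T\ge D$.

Let $\emptyset\ne S\subsetneq V$, and put
$$p=\frac{\mathrm{vol}(S)}{2m},\qquad\tau=\frac{1-p}p,\qquad y=\mathbf 1_S-p\mathbf 1_V,\qquad Y=\sum_{v\in I}y_v,\qquad\sigma=\sum_{v\in K\cup I}y_v .$$
Write $\varphi_\tau$ for $\varphi_\tau(S\cap V(F))$. Then $\mathbf d\cdot y=0$ and $\sum_{uv\in E(F)}y_uy_v=-p(1-p)\varphi_\tau$. Therefore
$$Q(\mathbf 1_S)=y^{\mathrm T}Ay=\sigma^2-Y^2-\sum_{v\in K}y_v^2+2p(1-p)\varphi_\tau+2\sum_{v\text{ pendant}}y_vy_{h(v)} .$$
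Every node satisfies $y_v^2=p(1-p)+(1-2p)y_v$, and every pendant node satisfies $y_vy_{h(v)}\le y_{h(v)}^2$. Using $|K|-2DT=T$, we obtain
$$Q(\mathbf 1_S)\le\sigma^2-Y^2+(1-2p)\big((2D+1)Y-\sigma\big)+p(1-p)(2\varphi_\tau-T).\tag{2}$$
Equality holds if every pendant node is on the side of its neighbor.

**Completeness.** Let $S$ consist of the set from Lemma 3.2, half of $K\setminus V(F)$, and half of $I$ together with its pendant nodes. Then $p=1/2$ and $\sigma=Y=0$. Thus $q\ge4Q(\mathbf 1_S)\ge2\Gamma=\Omega(n/D)$.

**Soundness.** The equation $\mathbf d\cdot y=0$ reads
$$(2D+2)T\sigma=(T-D)Y+\sum_{v\in K}(1+\deg_Fv)\,y_v-\sum_{v\text{ pendant}}y_v ,$$
so $|\sigma|\le|Y|/4+8$. The first three terms of (2) therefore sum to at most $O(D^2)$, whatever $Y$ is. The last term is negative. Hence $q=O(D^2)$, and (a) follows from (1).

**(b)** Use only the set $K$, now with $n=T$ nodes. The same calculation gives
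$$Q(\mathbf 1_S)=\sigma^2-(1-2p)\sigma+p(1-p)(2\varphi_\tau-T),\qquad n\sigma=\sum_v(1+\deg_Fv)\,y_v .$$
A yes instance has $q>0$ as before.

All degrees are at least $n-7\ge n/2$, so $\sum|y_v|\le\frac2n\sum d_v|y_v|\le4np(1-p)$. Thus $|\sigma|\le28p(1-p)\le7$. For a no instance it follows that $Q(\mathbf 1_S)\le p(1-p)(224-2\Gamma)\le0$, and $\mathsf{OPT}=0$ by (1). Membership in NP is clear. ∎

### 3.2 Logarithmic Approximation

**Theorem 3.3.** *For every fixed $\varepsilon>0$ there is a polynomial-time $O(\log(1+\bar d))$-approximation for graphs with $\Delta\le(2/3-\varepsilon)n$.*

*Proof.* Constants in this proof may depend on $\varepsilon$. We assume that $n$ is large, since small graphs can be solved exhaustively. Put $\gamma=10^{-6}$. The main step is the following trichotomy.

**Lemma 3.4 (structure lemma).** *There are constants $c,C>0$ such that one of the following outcomes can be reached in polynomial time.*

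**(I)** *We can sample a sign vector $x$ with $\mathbb EQ(x)\ge cn$.*

**(II)** *We have $m>\gamma n^2$, and we can sample a sign vector $x$ with $\mathbb EQ(x)\ge1$. Moreover, we can round any $y\in[-1,1]^V$ to a sign vector $x'$ with $\mathbb EQ(x')\ge Q(y)/4-C$.*

**(III)** *We find at most $C$ nodes whose deletion leaves a complete bipartite graph.*

We first deduce the theorem. By (1), it suffices to approximate $q$.

In outcome (I), Lemma 2.3 with $q_0=cn$, followed by Lemma 2.1(a), gives a second sign vector of expected value at least $q/O(\log(1+\bar d))-n$. Let $E$ be the expected value of the better of the two vectors. Then $n\le E/c$, so $(1+1/c)E\ge q/O(\log(1+\bar d))$.

In outcome (II), argue in the same way with $q_0=1$ and the rounding that (II) provides. Here $\log m=O(\log\bar d)$.

In outcome (III), the nodes fall into $O(1)$ classes with identical neighborhoods. The value $Q(x)$ depends only on the number of positive signs in each class, so an optimal $x$ can be found in polynomial time.

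It remains to prove Lemma 3.4. We start with the nodes of bounded degree.

**Lemma 3.5.** *Fix $D\ge1$ and $\eta>0$, and let $L$ be the set of nodes of degree at most $D$. Then either we reach (I), or we can sample a sign vector $x$ with*
$$\mathbb EQ(x)\ge2|L|-4\eta n-D-\Delta\cdot\min\Big\{2,\ 1+\frac{3Dn}{2m}\Big\}.$$

*Proof.* Take a maximal matching inside $L$. Suppose it has at least $\eta n$ edges. Let $S$ consist of the ends of $j=\lfloor n\min\{\eta,1/(4D^2)\}\rfloor$ of them. Since $2m\ge n$, we get $Q(\mathbf 1_S)\ge2j-(2Dj)^2/n\ge j$, which is (I).

Otherwise the unmatched nodes of $L$ form an independent set $U$ with $|U|\ge|L|-2\eta n$. Give the nodes outside $U$ independent uniform signs $y_u$. For $v\in U$, let $y_v$ be the average sign of its neighbors. Then $\mathbb E\,y^{\mathrm T}Ay=2|U|$, and
$$\mathbb E(\mathbf d\cdot y)^2=\sum_{u\notin U}\big(d_u+d_U(u)\big)^2 .$$
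The numbers $d_u+d_U(u)$ sum to $2m$ and are at most $2\Delta$, so this is at most $2\Delta\cdot2m$. Each square is also at most $\Delta(d_u+3d_U(u))$, so it is at most $\Delta(2m+3Dn)$. Finally, rounding $U$ costs at most $D$ by Lemma 2.1(a). ∎

*Proof of Lemma 3.4.* We distinguish three cases by the number of edges.

**Case 1: $m<2n$.** Apply Lemma 3.5 with $D=40$ and $\eta=0.05$. Here $|L|\ge0.9n$, so the bound is at least $1.6n-40-4n/3$. We reach (I).

**Case 2: $2n\le m\le\gamma n^2$.** Take independent uniform signs $g_v$, and put
$$y_v=\frac12\Big(g_v+\frac1{d_v}\sum_{u\in N(v)}g_u\Big).$$
On each edge, $\mathbb Ey_uy_v\ge\frac14(1/d_u+1/d_v)$. Hence $\mathbb E\,y^{\mathrm T}Ay\ge n/2$. Also $\mathbf d\cdot y=\mathbf d\cdot g$, and by Cauchy–Schwarz,
$$\sum_vd_v^2=\sum_{uv\in E}(d_u+d_v)\le m\Delta+\sum_{uv\in E}\sqrt{d_ud_v}\le m\Delta+m\sqrt{2m}.$$
Therefore $\mathbb EQ(y)\ge(n-\Delta-\sqrt{2m})/2\ge n/6-\sqrt{2m}/2$.

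We round $y$ by pipage steps [2]. While there are two fractional nodes, choose such a pair $u,v$, non-adjacent if possible. Move along $z=d_v\mathbf e_u-d_u\mathbf e_v$ by a mean-zero amount $\xi$ that stays in the cube and makes $u$ or $v$ integral.

For a non-adjacent pair $Q(\xi z)=0$, and for an adjacent pair $Q(\xi z)=-2(\xi d_u)(\xi d_v)\ge-8$. Adjacent pairs are used only after the fractional nodes form a clique, so at most $\sqrt{2m}+1$ times. Rounding the last fractional node costs at most $\Delta^2/2m\le n/9$. By Lemma 2.1(b), the final expected value is at least
$$n/18-8.5\sqrt{2m}-8\ge n/25 .$$
We reach (I).

**Case 3: $m>\gamma n^2$.** Put $\eta=\varepsilon/10$, $\lambda=4/\eta$, $D=2\lambda^2$ and $\delta=\gamma/(2\lambda+\lambda^2)$. Partition $V$ into
$$L=\{v:d_v\le D\},\qquad L'=\{v:D<d_v\le\delta n\},\qquad H=\{v:d_v>\delta n\}.$$

**Subcase 3-a: $|L'|\ge\eta n$.** Apply Lemma 2.2 with $w_v=\mathbf e_v$ for $v\notin L'$, and
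$$w_v=\sqrt{1-\lambda^2/d_v}\;\mathbf e_v+\frac\lambda{d_v}\mathbf 1_{N(v)}\qquad\text{for }v\in L'.$$
Vectors of this shape were used for Max-Cut in [10].

Each $w_u$ has $u$-th coordinate at least $1/\sqrt2$. So the first term in Lemma 2.2 is at least $\frac2\pi\sqrt2\,\lambda|L'|\ge3n$. The $u$-th coordinate of $\sum d_vw_v$ is at most $d_u+\lambda d_{L'}(u)$. So the subtracted term is at most
$$\Delta\Big(1+(2\lambda+\lambda^2)\frac{\mathrm{vol}(L')}{2m}\Big)\le\frac32\Delta\le n .$$
We reach (I).

**Subcase 3-b: $|L|\ge(1/3-\eta)n$.** The bound in Lemma 3.5 is at least
$$2n/3-6\eta n-\Delta-O(1)\ge0.4\,\varepsilon n-O(1).$$
We reach (I).

**Subcase 3-c: neither of the above.** Now $|H|>2n/3$. Let $R_v$ be the set of non-neighbors of $v$ in $H\setminus\{v\}$. Then $|R_v|\ge\varepsilon n/2$ for every node $v$. We use these sets first to round, and then to find a solution of positive value.

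*Rounding with constant loss.* Order the nodes uniformly at random as $v_1,\dots,v_n$, and put $R_j=R_{v_j}\cap\{v_1,\dots,v_{j-1}\}$. Start from $x=y/2$ and process $j=n,n-1,\dots$ in turn. Stop at $j$ if

- $j\le32/(\varepsilon\delta)$, or
- $|R_j|<\varepsilon j/4$, or
- $|x_{v_i}|>3/4$ for some $i\le j$.

Otherwise add $\xi\,z(v_j,R_j)$ to $x$, where $\xi$ has mean zero and $x_{v_j}+\xi\in\{-1,1\}$.

This step changes each coordinate in $R_j$ by at most $8/(\varepsilon\delta j)\le1/4$, so $x$ stays in the cube. By Lemma 2.1(b) and (c), it does not decrease $\mathbb EQ(x)$. When we stop, at index $J$ say, round $v_1,\dots,v_J$ independently. This costs at most $Jn^2/2m\le J/(2\gamma)$.

We claim that $\mathbb EJ=O(1)$. By Hoeffding's inequality for sampling without replacement, $\Pr[|R_j|<\varepsilon j/4]\le e^{-\Omega(j)}$. Now fix the order and $i\le j$. During steps $n,\dots,j+1$, the coordinate $x_{v_i}$ is a martingale that starts in $[-1/2,1/2]$. The squares of the bounds on its increments sum to $O(\sum_{l>j}l^{-2})=O(1/j)$. By Azuma's inequality, it ends outside $[-3/4,3/4]$ with probability at most $2e^{-\Omega(j)}$.

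Thus $\Pr[J=j]\le(2j+1)e^{-\Omega(j)}$ for $j>32/(\varepsilon\delta)$, which proves the claim. The rounded vector therefore has expected value at least $Q(y)/4-C_0$, for a constant $C_0$.

To reach (II), it now suffices to sample $y\in[-1,1]^V$ with $\mathbb EQ(y)\ge C_1:=4(C_0+1)$. Let $k=\lceil4C_1\rceil+1$. Choose a constant $0<\delta'\le\varepsilon\delta/4$ with $(k\delta')^2\le2\gamma$, and call a node *light* if its degree is at most $\delta'n$.

*Suppose that there are at least $2k$ light nodes.* Properly 2-color a maximal spanning forest of $G$, and let $U$ be a set of $k$ light nodes of one color. Each $v\in U$ has a neighbor $h(v)\notin U$. For $u\in h(U)$, put $U_u=h^{-1}(u)$ and $z_u=z(u,R_u)$. With independent uniform signs $g_u$, let
$$y=\frac12\sum_{u\in h(U)}g_u\,(z_u+\mathbf 1_{U_u}).$$
The entries of $z_u$ on $R_u$ have absolute value at most $2/(\varepsilon\delta n)$. Hence $y\in[-1,1]^V$ for large $n$. For the same reason, $(Az_u)_v\ge1-2\delta'/(\varepsilon\delta)\ge1/2$ for $v\in U_u$. By Lemma 2.1(c),
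$$Q(z_u+\mathbf 1_{U_u})\ge|U_u|-\mathrm{vol}(U_u)^2/2m .$$
Since $\mathrm{vol}(U)^2\le(k\delta'n)^2\le2m$, summing over $u$ gives $\mathbb EQ(y)\ge(k-1)/4\ge C_1$.

*Suppose that there are fewer than $2k$ light nodes.* Delete them. In the remaining graph, take a maximal family of disjoint triples $\{u,v,w\}$ in which $uv$ is the only edge. To each triple associate the vector
$$z=\frac{\delta'}2\Big(\mathbf e_u+\mathbf e_v-\frac{d_u+d_v}{d_w}\,\mathbf e_w\Big)\in[-1,1]^V ,$$
where the degrees are those of $G$. It satisfies $\mathbf d\cdot z=0$ and $Q(z)=\delta'^2/2$. If there are at least $2C_1/\delta'^2$ triples, the sum of their vectors with independent uniform signs is the required $y$.

Otherwise delete the triples as well. We have deleted $O(1)$ nodes, and non-adjacency is an equivalence relation on the rest. So the rest is complete multipartite. Each part has at least $n-\Delta-O(1)>n/3$ nodes, so there are at most two parts. There are exactly two because $m>\gamma n^2$. We reach (III).

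This proves Lemma 3.4 and Theorem 3.3. ∎

## 4 Hardness and Approximation for Sparse Graphs: The Threshold at $\log^2n$

### 4.1 Hardness under ETH

**Theorem 4.1.** *There are absolute constants $\beta,c,C>0$ such that, assuming ETH, the following hold.*

**(a)** *For every $\varepsilon>0$, there is no polynomial-time $(\log\log n)^\beta$-approximation for graphs of maximum degree at most $\log^{2+\varepsilon}n$.*

**(b)** *Let $\Delta(n)$ be computable in time $n^{O(1)}$, with $(\log n)^{C\log\log\log n}\le\Delta(n)\le n$ for large $n$. There is no polynomial-time $(c\log\Delta(n))$-approximation for graphs of maximum degree at most $\Delta(n)$.*

*Proof.* We turn a label cover instance into a quadratic form, and then realize that form as the modularity of a sparse random graph.

A *label cover* instance is a bipartite graph with edge set $\mathcal E$, and a map $\pi_e:[R]\to[R]$ for each edge, where $R\ge2$. A labeling satisfies the edge $e=(u,v)$ if $\pi_e$ maps the label of the left node $u$ to the label of the right node $v$. The *value* is the largest fraction of edges that a labeling satisfies. The following is known.

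**Theorem 4.2.** *Given $0<\delta\le1/2$, a 3SAT formula of size $N$ can be reduced, in time polynomial in $N$, $|\mathcal E|$ and $R$, to a label cover instance. Its value is $1$ if the formula is satisfiable and at most $\delta$ otherwise. Either of the following sets of parameters can be achieved.*

- **(i)** [26] $|\mathcal E|\le N^{1+o(1)}\delta^{-O(1)}$ *and* $\log R\le\delta^{-O(1)}$.
- **(ii)** [4, 29] $|\mathcal E|\le N^{O(\log(1/\delta))}$ *and* $R\le\delta^{-O(1)}$.

The reduction in [3] uses all $2^R$ sign vectors to bound the $\ell_1$-norm of a vector of label weights. The next lemma gives a much shorter list that suffices for our purpose.

**Lemma 4.3.** *Let $\phi_1,\dots,\phi_R$ be unit vectors, $t\ge\ln R$ and $0<\eta<1$. One can sample a list of $2^{O(t)}\log(2/\eta)$ vectors in $[-1,1]^R$ that has the following property with probability at least $1-\eta$. If $a\in[-1,1]^R$ satisfies $\langle a,x\rangle\le1$ for every listed $x$, then for every vector $w$ and every integer $k\ge2$,*
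$$\sum_ia_i\langle w,\phi_i\rangle\le\frac{5k|w|}{\sqrt t}+14R^{1/k}\max_i|\langle w,\phi_i\rangle| .$$

*Proof.* List independent samples of $x_g=(\sin\langle g,\phi_i\rangle)_{i\le R}$, where $g$ is a standard Gaussian vector. Put $p=e^{-t}/(2R^2)$.

Halfspaces in $\mathbb R^R$ have VC-dimension $R+1$. By the $\varepsilon$-net theorem [7], with probability at least $1-\eta$, a sample of size $O\big(p^{-1}(R\log\frac1p+\log\frac2\eta)\big)$ meets every halfspace of probability at least $p$. Assume this happens. Since $x_{-g}=-x_g$, the hypothesis on $a$ gives $\Pr[|\langle a,x_g\rangle|>1]\le2p$.

Let $|\theta|^2\le t$. The density of $g+\theta$ relative to $g$ has second moment at most $e^t$. By Cauchy–Schwarz,
$$\Pr\big[|\langle a,x_{g+\theta}\rangle|>1\big]\le\sqrt{2pe^t}=1/R .$$
Since $|\langle a,x\rangle|\le R$ always, $|\mathbb E\langle a,x_{g+\theta}\rangle|\le2$. Also $\mathbb E\sin\langle g+\theta,\phi_i\rangle=e^{-1/2}\sin\langle\theta,\phi_i\rangle$. Therefore the function
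$$F(s)=\sum_ia_i\sin\big(s\langle w,\phi_i\rangle\big)$$
satisfies $|F(s)|\le2\sqrt e<4$ whenever $|s||w|\le\sqrt t$.

Let $\psi=\max_i|\langle w,\phi_i\rangle|$, which we may assume is positive. Put $s_0=\min\{\sqrt t/|w|,\ k/(eR^{1/k}\psi)\}$. On $[-s_0,s_0]$, the Taylor polynomial of $F$ of degree $k-1$ differs from $F$ by at most $R(s_0\psi)^k/k!\le1$, so it is bounded by $5$. Bernstein's inequality for polynomials gives $F'(0)\le5k/s_0$, which implies the claim. ∎

**Lemma 4.4.** *Given a label cover instance and $t\ge\ln R$, one can construct in randomized time $(2^t|\mathcal E|)^{O(1)}$ a set $\Omega$ and a symmetric matrix $W\in\mathbb R^{\Omega\times\Omega}$ with zero row sums. Both $|\Omega|$ and the absolute values of the entries of $W$ are at most*
$$\Lambda=|\mathcal E|\,(\log2|\mathcal E|)^{O(1)}\,2^{O(t)} .$$
*Let $\Phi(f)=|\Omega|^{-2}f^{\mathrm T}Wf$, and let $\Phi^*$ be its maximum on $[-1,1]^\Omega$. Then:*

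- **(completeness)** *if the value is $1$, then $\Phi^*\ge1$;*
- **(soundness)** *if the value is at most $\delta$, then with probability at least $0.9$ we have $\Phi^*\le2s^2$, where $s=5k/\sqrt t+14R^{1/k}\sqrt\delta$ and $k\ge2$ is any integer.*

*Proof.* Below, $\mathbb E_u$ and $\mathbb E_v$ refer to the left and right ends of a uniformly random edge. Let $\mathcal E_u$ and $\mathcal E_v$ be the sets of edges at $u$ and at $v$. For a left node $u$, define the unit vectors
$$\phi_{u,i}=|\mathcal E_u|^{-1/2}\sum_{e\in\mathcal E_u}\mathbf e_{(e,\pi_e(i))}\in\mathbb R^{\mathcal E_u\times[R]} .$$
Apply Lemma 4.3 to them with $\eta=1/(10|\mathcal E|)$, and put the $R$ standard basis vectors at the start of the list. Call the resulting vectors $x_{u,1},\dots,x_{u,M}$ the *tests* of $u$. A vector $a$ *passes* a test $x$ if $\langle a,x\rangle\le1$. With probability at least $0.9$, all the lists have the property in Lemma 4.3.

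For a family $a=(a_u)$ of vectors in $\mathbb R^R$, define vectors $b_v$ and a seminorm by
$$b_v(j)=\frac1{|\mathcal E_v|}\sum_{e=(u,v)\in\mathcal E_v}\ \sum_{i:\,\pi_e(i)=j}a_u(i),\qquad\|a\|^2=\mathbb E_v|b_v|^2 .$$
By convexity, $\|a\|^2\le\mathbb E_u|a_u|_1^2$, where $|\cdot|_1$ is the $\ell_1$-norm.

Introduce variables $f(e,l)$ for $e\in\mathcal E$ and $l\in[M]$. Let $f_u(l)$ be the average of $f(e,l)$ over $e\in\mathcal E_u$. Put
$$a_u=(f_u(1),\dots,f_u(R)),\qquad r_u^2=\sum_l\big(f_u(l)-\langle a_u,x_{u,l}\rangle\big)^2,$$
with $r_u\ge0$, and define the quadratic form
$$\Phi_0(f)=\|a\|^2-2R^2\,\mathbb E_ur_u^2 .$$

**Completeness.** Take a labeling that satisfies every edge, and let $i_u$ be the label of $u$. Set $f(e,l)=x_{u,l}(i_u)$ for $e\in\mathcal E_u$. Then every $r_u$ is zero, and every $a_u$ and $b_v$ is a standard basis vector. Hence $\Phi_0(f)=1$.

**Soundness.** We first show that $\|a\|\le s$ whenever every $a_u$ lies in $[-1,1]^R$ and passes the tests of $u$. Let $w_u$ be the vector whose $(e,j)$ coordinate is $|\mathcal E_u|^{-1/2}b_v(j)$, where $e=(u,v)$. Then $\langle w_u,\phi_{u,i}\rangle$ is the average of $b_v(\pi_e(i))$ over $e\in\mathcal E_u$. Consequently,
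$$\mathbb E_u\sum_ia_u(i)\langle w_u,\phi_{u,i}\rangle=\|a\|^2=\mathbb E_u|w_u|^2 .$$

Label $u$ with an index $i_u$ that maximizes $|\langle w_u,\phi_{u,i}\rangle|$. Label $v$ with $j$ with probability $b_v(j)^2/|b_v|^2$, or arbitrarily if $b_v=0$. This labeling satisfies at most a $\delta$ fraction of the edges. By Cauchy–Schwarz,
$$\mathbb E_u\max_i|\langle w_u,\phi_{u,i}\rangle|\le\mathbb E_{e=(u,v)}|b_v(\pi_e(i_u))|\le\sqrt\delta\,\|a\| .$$
Averaging Lemma 4.3 over $u$ now gives $\|a\|^2\le s\|a\|$, as required.

Now let $f$ have entries in $[-1,1]$. The vector $a_u/(1+r_u)$ passes all the tests of $u$, and its $\ell_1$-distance from $a_u$ is at most $Rr_u$. Hence $\|a\|^2\le2s^2+2R^2\,\mathbb E_ur_u^2$, that is, $\Phi_0(f)\le2s^2$.

**The matrix.** For every real $f$,
$$|\Phi_0(f)|\le M^{O(1)}\,\mathbb E_u|f_u|^2\le M^{O(1)}|f|^2/|\mathcal E| .$$
So the symmetric matrix of $\Phi_0$ has entries of absolute value at most $M^{O(1)}/|\mathcal E|$. Let $\Omega=\mathcal E\times[M]\times\{+,-\}$, and define $W$ by $\Phi(f)=\Phi_0\big((f_+-f_-)/2\big)$. This makes the row sums zero and preserves the maximum. The entries of $W$ have absolute value at most $|\mathcal E|M^{O(1)}$. ∎

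**Lemma 4.5.** *Let $n\ge\Lambda$ and $\log^2n\le d\le n/2$. One can sample an $n$-node graph that, with probability $1-o(1)$, has all degrees in $[1,2d]$, has $2m=(1+o(1))dn$, and satisfies*
$$q=\frac{\kappa\,dn}\Lambda\Big(\Phi^*\pm O\big(\Lambda/\sqrt d\big)\Big)\qquad\text{for some }\kappa\in[1/4,1].$$

*Proof.* Assign a group of $\lfloor n/|\Omega|\rfloor$ nodes to each element of $\Omega$. This uses $n_1\ge n/2$ nodes; put $\kappa=(n_1/n)^2$. Extend $W$ to pairs of nodes through their groups, with value $0$ if a node is unassigned. Let $P_{uv}=\frac dn(1+W_{uv}/\Lambda)$, and join distinct nodes $u,v$ independently with probability $P_{uv}$. The rows of $P$ sum to $d$, so Chernoff's bound gives the claim on the degrees.

For sign vectors $x,x'$, the quantity $x^{\mathrm T}(A-\mathbb EA)x'$ is a sum of independent centered terms bounded by $2$, with total variance at most $2dn$. By Bernstein's tail inequality, it exceeds $10n\sqrt d$ in absolute value with probability at most $2e^{-5n}$. Take a union bound over the $4^n$ pairs, and note that the diagonal of $P$ contributes at most $2d$. By bilinearity, with probability $1-o(1)$,
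$$x^{\mathrm T}Ax'=x^{\mathrm T}Px'\pm O(n\sqrt d)\qquad\text{for all }x,x'\in[-1,1]^V .$$

Let $\bar x$ be the average of $x$, and let $f$ be the vector of its group averages. Up to errors of $O(n\sqrt d)$, we have
$$x^{\mathrm T}Ax=dn\bar x^2+\kappa\,dn\,\Phi(f)/\Lambda,\qquad\mathbf d\cdot x=dn\bar x,\qquad2m=dn .$$
Hence $Q(x)=\kappa\,dn\,\Phi(f)/\Lambda\pm O(n\sqrt d)$. Finally, by Lemma 2.1(a), the maximum of $Q$ on $[-1,1]^V$ exceeds $q$ by at most $2d$. ∎

Suppose that $\Lambda/\sqrt d=o(1)$. By Lemmas 4.4 and 4.5 and inequality (1), with probability at least $0.9-o(1)$,

- a satisfiable formula gives $\mathsf{OPT}\ge1/(9\Lambda)$, and
- an unsatisfiable formula gives $\mathsf{OPT}=O\big(s^2+\Lambda/\sqrt d\big)/\Lambda$.

It remains to choose the parameters.

**(a)** Assume $\varepsilon<1$. Let $n=2^{\lceil N^{1-\varepsilon/4}\rceil}$ and $d=\frac12N^{2+\varepsilon/4}$, so that $2d\le(\log_2n)^{2+\varepsilon}$. Use Theorem 4.2(i) with $t=c'\varepsilon\log N$ and $\delta=t^{-2\beta}$.

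For a small constant $c'$ we have $\Lambda\le N^{1+\varepsilon/16}$, so $\Lambda/\sqrt d=O(N^{-\varepsilon/16})$. For a small absolute constant $\beta\le1/4$, the integer $k=\lceil\log_2R\rceil+1$ is at most $t^{1/4}$. Then $s\le5t^{-1/4}+28t^{-\beta}$. The gap is $\Omega(t^{2\beta})$, which exceeds $(\log\log n)^\beta$ by an unbounded factor.

**(b)** Let $n=2^{\lceil\sqrt N\rceil}$, $\Delta=\Delta(n)$ and $d=\Delta/2$. Use Theorem 4.2(ii) with $t=c'\log\Delta$ and $\delta=t^{-2}$.

If $C$ is large, then $|\mathcal E|\le(\log n)^{O(\log\log\Delta)}\le\Delta^{1/10}$. If $c'$ is small, it follows that $\Lambda\le\Delta^{1/4}$. Since $R\le\delta^{-O(1)}$, a constant $k$ gives $R^{1/k}\le\delta^{-1/4}$, and then $s^2=O(1/t)$. The gap is $\Omega(\log\Delta)$.

In both cases, the excluded algorithm would decide satisfiability with bounded error in time $n^{O(1)}=2^{o(N)}$. ∎

### 4.2 Constant-Factor Approximation

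**Theorem 4.6.** *For every fixed $\varepsilon>0$, there is a $(1+8\pi/9+\varepsilon)$-approximation that runs in time $2^{O(\sqrt\Delta)}n^{O(1)}$ on graphs with $\Delta\le n^{1/3}$. In particular, there is a polynomial-time $3.8$-approximation when $\Delta=O(\log^2n)$.*

*Proof.* We may again assume that $n$ is large. We start with a lower bound on $\mathsf{OPT}$ of the type known from [1, 12].

Apply Lemma 2.2 with $w_v=(\mathbf e_v+d_v^{-1/2}\mathbf 1_{N(v)})/\sqrt2$. On every edge, $\langle w_u,w_v\rangle\ge\Delta^{-1/2}$. The $u$-th coordinate of $\sum d_vw_v$ is at most $\sqrt{2\Delta}\,d_u$. Thus $q\ge4m/(\pi\sqrt\Delta)-2\Delta^2$, and
$$\mathsf{OPT}\ge\frac1{\pi\sqrt\Delta}-\frac{\Delta^2}n\ge\frac1{4\sqrt\Delta}.\tag{3}$$

Let $r$ and $T$ be positive integers, to be chosen later. Put $p_v=d_v/2m$. For $n\times n$ matrices define
$$\mathcal B(X)=\frac1{2m}\sum_{u,v}b_{uv}X_{uv},\qquad\langle X,Y\rangle_p=\sum_{u,v}p_up_vX_{uv}Y_{uv}.$$
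A *relaxed solution* is a pair $(\mu,X)$ in which $\mu$ is an $n\times r$ matrix whose rows are probability vectors, $X\succeq\mu\mu^{\mathrm T}$, and $X_{vv}\le1$ for all $v$. By Schur complements, these are SDP constraints. Its *covariance* is $Z=X-\mu\mu^{\mathrm T}$. If $\chi$ is the membership matrix of an optimal $r$-clustering, then $(\chi,\chi\chi^{\mathrm T})$ is a relaxed solution with $\mathcal B(\chi\chi^{\mathrm T})=\mathsf{OPT}_r$.

**Lemma 4.7.** *Given $Y\succeq0$ with diagonal entries at most $1$, one can find in time $8^{rT}(nrT)^{O(1)}$ a relaxed solution with $\mathcal B(X)\ge\mathsf{OPT}_r$ and $\langle Y,Z\rangle_p\le2/T$.*

*Proof.* Let $P=\mathrm{diag}(p)$. Let $\xi_i$ be orthonormal eigenvectors of $P^{1/2}YP^{1/2}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. The eigenvalues sum to at most $1$, so $\lambda_i\le1/T$ for $i>T$.

For an $n\times r$ matrix $\nu$ with columns $\nu_l$, put $\hat\nu_{il}=\xi_i^{\mathrm T}P^{1/2}\nu_l$. These numbers determine $\nu$, and
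$$\langle Y,\nu\nu^{\mathrm T}\rangle_p=\sum_{i,l}\lambda_i\hat\nu_{il}^2,\qquad\sum_{i,l}\hat\chi_{il}^2=1 .$$

Define a particular $\nu$ as follows. For $i\le T$, let $\hat\nu_{il}$ be $\hat\chi_{il}$ rounded toward zero to a multiple of $(rT)^{-1/2}$. For $i>T$, let $\hat\nu_{il}=0$. Then $\langle Y,(\chi-\nu)(\chi-\nu)^{\mathrm T}\rangle_p\le2/T$. This $\nu$ is described by at most $rT$ integers whose squares sum to at most $rT$. So it is one of at most $2^{rT}\binom{2rT}{rT}\le8^{rT}$ candidates.

For each candidate $\nu$, maximize $\mathcal B(X)$ over the relaxed solutions that satisfy the linear constraint
$$\langle Y,\ X-\mu\nu^{\mathrm T}-\nu\mu^{\mathrm T}+\nu\nu^{\mathrm T}\rangle_p\le2/T ,$$
and return the best solution found. For the right candidate, $(\chi,\chi\chi^{\mathrm T})$ is feasible. The second matrix in the constraint equals $Z+(\mu-\nu)(\mu-\nu)^{\mathrm T}$, so every feasible solution has $\langle Y,Z\rangle_p\le2/T$. ∎

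Apply Lemma 4.7 $T$ times, obtaining solutions $(\mu_j,X_j)$ with covariances $Z_j$. In round $j$, let $Y$ be the average of $Z_1,\dots,Z_{j-1}$, or $0$ if $j=1$. Let $\bar Z$ be the average of all the $Z_j$, and let $\bar B$ be the average of the numbers $\mathcal B(\mu_j\mu_j^{\mathrm T})$. Then
$$\bar B+\mathcal B(\bar Z)\ge\mathsf{OPT}_r,\qquad\langle\bar Z,\bar Z\rangle_p\le\frac1{T^2}\Big(T+2\sum_{j=1}^T(j-1)\frac2T\Big)\le\frac3T.\tag{4}$$
We round the means and the covariance separately. Put $\mathsf D=\sum_vp_v^2\le\Delta/n$.

**Rounding the means.** Choose $j$ uniformly. Assign each node independently to a cluster, according to its row of $\mu_j$. The expected modularity is at least $\bar B-\mathsf D$.

**Rounding the covariance.** Replace the diagonal entries of $\bar Z$ by ones, and write the result as the Gram matrix of unit vectors $w_v$. Following Frieze and Jerrum [16], sample Gaussian vectors $g_1,g_2,g_3$, and assign $v$ to the index $i$ that maximizes $\langle g_i,w_v\rangle$. By [13, 18], two vectors with inner product $\rho$ are assigned to the same cluster with probability
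$$J(\rho)=\frac13+\frac3{4\pi^2}\Big(\arccos^2(-\rho)-\arccos^2(\rho/2)\Big).$$

**Lemma 4.8.** *Let $\alpha=9/(8\pi)$. Then $0\le J(\rho)-\frac13-\alpha\rho\le\rho^2$ for all $\rho\in[-1,1]$.*

*Proof.* The Hermite expansion writes $J$ as a power series with nonnegative coefficients that sum to $1$ [16, 17]. Since $J(0)=1/3$ and $J'(0)=\alpha$, the upper bound follows.

For the lower bound, let $s=|\rho|$, $a=\arcsin s$ and $b=\arcsin(s/2)$. Then
$$\frac{4\pi^2}3\Big(J(\pm s)-\frac13\mp\alpha s\Big)=a^2-b^2\pm\pi\Big(a+b-\frac{3s}2\Big).$$
With the upper sign this is nonnegative. With the lower sign we need
$$h(a):=a^2-\pi(a-\sin a)\ \ge\ b^2+\pi(b-s/2).$$
The power series of $\arcsin$ has nonnegative coefficients. So the right side is at most $s^2$ times its value at $s=1$, and hence at most $0.35s^2$.

For $a\le1.2$, we have $h(a)\ge a^2(1-\pi a/6)\ge0.37a^2\ge0.37s^2$. The derivative $h'$ is concave on $[0,\pi/2]$ and vanishes at both ends, so $h$ is nondecreasing there. Thus $h(a)\ge h(1.2)>0.5$ for $a\ge1.2$. ∎

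Apply the lower bound of Lemma 4.8 to the terms $a_{uv}$, and the upper bound to the terms $d_ud_v/2m$. The diagonal costs at most $\mathsf D$ more. By (4), the second rounding has expected modularity at least $\alpha\mathcal B(\bar Z)-3/T-\mathsf D$.

Return the better of the two clusterings. Averaging the two guarantees with weights $\frac\alpha{1+\alpha}$ and $\frac1{1+\alpha}$ shows that its expected modularity is at least
$$\frac\alpha{1+\alpha}\Big(1-\frac1r\Big)\mathsf{OPT}-\frac3T-\frac\Delta n .$$
Take $r=\lceil1/\eta\rceil$ and $T=\lceil\sqrt\Delta/\eta\rceil$ for a small constant $\eta=\eta(\varepsilon)$. By (3), the last expression is at least $\big(\frac\alpha{1+\alpha}-O(\eta)\big)\mathsf{OPT}$. Since $(1+\alpha)/\alpha=1+8\pi/9<3.8$, the theorem follows. ∎
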